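# Sparse Regression under Limited Independence: Minimax Rates and the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse linear regression tolerates exponentially many features when the noise variables are independent. We ask what remains of this guarantee when only every $k$ of them are independent, given the design. For Gaussian, Rademacher and other symmetric sub-Gaussian designs, we determine the minimax risk up to logarithmic factors for every fixed $k\ge2$. With $n$ observations, $p$ features, sparsity $s$, noise level $\sigma$ and even $k$, the risk is
$$\sigma^2\min\Big\{1,\ \frac sn\Big(\frac{\min(p,\sqrt{np})}{s}\Big)^{2/k}\Big\}.$$
An odd $k$ behaves like $k-1$. For bounded sparsity and even $k$, the critical dimension is therefore $p=n^{k-1}$, whereas the usual moment argument stops at $n^{k/2}$. Iterative hard thresholding attains the rate. For bounded sparsity, the lower bound persists when every $k$ noise variables are exactly IID Gaussian. It rests on a dimension-free existence theorem for random vectors with prescribed cumulants.

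## 1 Introduction

Sparsity makes it possible to learn from far fewer observations than features. With a random design and independent Gaussian noise, an $s$-sparse vector in $\mathbb R^p$ can be estimated with squared error of order $\sigma^2s\ln(ep/s)/n$, and no estimator does better (Raskutti et al., 2011; Verzelen, 2012). The dependence on $p$ is logarithmic because the noise is exponentially unlikely to align with any given feature. That property concerns the joint law of all $n$ noise variables.

Much of classical regression needs less. The Gauss–Markov theorem only requires uncorrelated errors. A natural scale between this assumption and full independence is *$k$-wise independence*, under which every $k$ noise variables are independent. It describes noise generated from a short random seed. It also describes an adversary whose perturbations must look independent to anyone who inspects at most $k$ of them.

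Existing results do not determine the risk on this scale. For arbitrary noise of bounded energy, the error is of order $\sigma^2$ at most (Candès et al., 2006). Analyses of dependent errors obtain vanishing error from joint Gaussianity, mixing or functional dependence conditions (see, e.g., Basu and Michailidis, 2015; Wu and Wu, 2016; Wong et al., 2020), and $k$-wise independence implies none of these. Moment bounds for limited independence (Schmidt et al., 1995) give vanishing error for bounded $s$ and even $k$ when $p=o(n^{k/2})$. To our knowledge, neither a better guarantee nor a matching lower bound was known for random designs.

This paper determines the rate up to logarithmic factors. **First,** we prove an upper bound that improves on the moment argument by a polynomial factor when $k\ge4$ and $p$ is polynomially larger than $n$, up to the critical dimension. **Second,** we prove a matching lower bound for all estimators. The hard noise contains a decoy signal, together with a compensating term that erases the decoy's low-order correlations. **Third,** we construct the compensating term from a general theorem: tensors whose matrix flattenings have small operator norm can always be realized as cumulants.

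Section 2 formulates the problem. Section 3 gives the minimax rates, and Section 4 describes the hard noise and the cumulant theorem. Section 5 concludes. All proofs are in the supplement.

## 2 Formulation of the Problem

**Notations.** The integer $k\ge2$ is fixed. Constants $c,C$ may change from line to line and depend only on $k$ and the constant $\nu$ in Assumption 1. We write $X_j$ for the $j$th column of $X$, $X_S$ for the columns indexed by $S$, and $\|\beta\|_0$ for the number of nonzero entries of $\beta$. Unmarked norms are Euclidean for vectors and spectral for matrices. Table 1 lists the recurring symbols.

| Symbol | Meaning |
|---|---|
| $n,\ p,\ s$ | Sample size, number of features, sparsity |
| $m=2\lfloor k/2\rfloor$ | Largest even integer not exceeding $k$ |
| $D=\min(p,\sqrt{np})$ | Effective dimension |
| $\psi_s=\min\{1,(s/n)(D/s)^{2/m}\}$ | Rate function |
| $L=\ln n$ | Logarithmic factor |

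*Table 1: Recurring symbols.*

### 2.1 Design and Noise

We observe $X\in\mathbb R^{n\times p}$ and $Y=X\beta+e$, where $\|\beta\|_0\le s$.

**Assumption 1 (Random Design).** The entries of $X$ are IID and symmetric, with variance one and $\mathbb E\exp(X_{ij}^2/\nu^2)\le2$.

**Assumption 2 (Sample Size).** We have $1\le s\le p$ and $n\ge C_1s\ln(ep/s)$ for a sufficiently large constant $C_1$.

Assumption 2 is the usual condition for the restricted isometry property. It implies $s\le\min(n,p)\le D$.

**Definition 1 (Noise Class).** The class $\mathcal E_k(\sigma)$ consists of all laws of $e\in\mathbb R^n$ under which every $k$ coordinates are independent, $\mathbb Ee_i=0$, and $\mathbb E\exp(e_i^2/\sigma^2)\le2$.

### 2.2 Measuring Difficulty via Minimax Risk

**Definition 2 (Minimax Risk).** For a given design,
$$R_k(X,s)=\inf_{\hat\beta}\ \sup_{\|\beta\|_0\le s}\ \sup_{\mathrm{law}(e)\in\mathcal E_k(\sigma)}\mathbb E\|\hat\beta(X,Y)-\beta\|^2 .$$

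The expectation is over the noise, whose law may depend on $X$. The loss equals the excess prediction error on a fresh row of the design. Two examples show what standard arguments give.

**Example 1 (The Moment Argument).** The $m$th moment of $\langle X_j,e\rangle$ is the same as under full independence. If the columns have norm of order $\sqrt n$, then $\mathbb E\sum_j\langle X_j,e\rangle^m\le Cp\,\sigma^mn^{m/2}$. Hölder's inequality and the restricted isometry property then give a risk of order $\sigma^2(s/n)(p/s)^{2/m}$. This bound does not vanish once $p\ge n^{m/2}$.

**Example 2 (A Coded Design).** Let $k$ be even, and let the columns of $X$ be the $(n+1)^{k/2}$ words of a dual BCH code, written as sign vectors. A uniformly random column has $k$-wise independent, unbiased coordinates, and distinct columns have correlation $O(n^{-1/2})$ (MacWilliams and Sloane, 1977; Alon et al., 1986). Let the signal and the noise be two independent random columns, each multiplied by $\sigma/2$. Their sum does not reveal which is which, so the risk is of order $\sigma^2$ even for $s=1$.

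Example 2 shows that incoherence or restricted isometry alone cannot take us past $p=n^{m/2}$.

## 3 Estimating under $k$-wise Independent Noise

### 3.1 Sub-Gaussian Noise

Our upper bound is attained by iterative hard thresholding (Blumensath and Davies, 2009). Below, $H_s$ keeps $s$ entries of largest magnitude and sets the others to zero.

> **Algorithm 1** Iterative Hard Thresholding
>
> **Input:** $X$, $Y$, $s$, $\sigma$.
> 1. Let $t_*$ be the smallest integer $t\ge\log_2n$ with $2^{-t}\|Y\|\le\sigma$. Set $\beta^0=0$.
> 2. For $t<t_*$, set $\beta^{t+1}=H_s\{\beta^t+X^\top(Y-X\beta^t)/n\}$.
>
> **Output:** $\hat\beta=\beta^{t_*}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n\ge n_0(k,\nu)$. With probability at least $1-1/n$ over $X$, the following hold.*

*(i) Algorithm 1 satisfies $\mathbb E\|\hat\beta-\beta\|^2\le C\sigma^2L^6\psi_s$ for every $s$-sparse $\beta$ and every noise law in $\mathcal E_k(\sigma)$.*

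*(ii) $R_k(X,s)\ge c\,\sigma^2L^{-2k-4}\psi_s$.*

We draw three conclusions, each up to logarithmic factors.

**1: Pairwise independence removes the benefit of sparsity.** For $k\in\{2,3\}$, we have $\psi_s=\min(1,p/n)$ for every $s$. Even when one feature is relevant and $p\le n/2$, no method improves on ordinary least squares.

**2: The exponent of $p$ halves at $p=n$.** The moment argument is optimal for $p\le n$. For larger $p$, it must be corrected by replacing $p$ with $\sqrt{np}$. For example, take $k=4$, $s=1$ and $p=n^2$. Example 1 gives a constant, independent noise gives $n^{-1}$, and the true rate is $n^{-1/4}$.

**3: The critical dimension is $p=s(n/s)^{m-1}$.** This is where $\psi_s$ reaches one. For bounded $s$ and $k\ge4$, a random design supports polynomially more features than the design of Example 2.

### 3.2 Exactly Gaussian Noise

The noise used for Theorem 1(ii) is two-valued, and its marginals depend on the signal. For bounded sparsity, neither feature is needed.

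**Theorem 2.** *Let $X$ have IID standard Gaussian entries, let $p\ge2$, and let $n\ge n_0(k)$. With probability at least $1-1/n$ over $X$, there is a noise law, not depending on $\beta$, under which every $k$ coordinates are IID $N(0,\sigma^2)$ and*
$$\inf_{\hat\beta}\sup_{\|\beta\|_0\le1}\mathbb E\|\hat\beta-\beta\|^2\ge c\,\sigma^2L^{-2k-8}\psi_1 .$$

The estimator in Theorem 2 may know the noise law. The bound matches Theorem 1(i) up to logarithmic factors whenever $s$ is bounded.

**Remark 1 (Dependence on the Design).** Suppose the whole vector $e$ is independent of $X$. Given $e$, each $\langle X_j,e\rangle$ is then sub-Gaussian with scale $\|e\|$, and the usual logarithmic dependence on $p$ holds however the $e_i$ depend on one another. Hard noise must therefore depend on the design. In Theorem 2 this dependence is well hidden, since the law of any $k$ noise variables does not involve $X$.

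## 4 Constructing the Hard Noise

We want the noise to contain a decoy $X\beta'$, where $\beta'$ is an independent copy of $\beta$. The decoy correlates the observations, and all correlations of order at most $k$ must be removed. Cumulants add under independent sums, so it suffices to add a random vector with the opposite cumulants. The difficulty is to show that such a vector exists.

For a random vector $W$, let $\kappa_r(W)$ be the tensor of joint cumulants $\kappa(W_{i_1},\dots,W_{i_r})$.

**Definition 3 (Flattening Norm).** Let $T\in(\mathbb R^n)^{\otimes r}$ with $r\ge2$. Splitting the $r$ index positions into two *nonempty* groups turns $T$ into a matrix, called a flattening. The norm $\|T\|_\flat$ is the largest spectral norm of a flattening.

**Theorem 3 (Prescribed Cumulants).** *For every $k\ge2$ there is $c_k\in(0,1)$ with the following property. For any $n$, let $K_r\in(\mathbb R^n)^{\otimes r}$, $2\le r\le k$, be symmetric tensors with $\|K_r\|_\flat\le c_k$. Then some centered random vector $W\in\mathbb R^n$ satisfies*
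$$\kappa_2(W)=I_n+K_2,\qquad \kappa_r(W)=K_r\quad(3\le r\le k).$$
*Each $W_i$ is a polynomial of degree at most $k-1$ in independent standard Gaussians.*

Algorithm 2 summarizes how we use this theorem. Section S4 specifies the parameters.

> **Algorithm 2** Noise Construction "Compensated Decoy"
>
> **Input:** Design $X$ and signal $\beta$, with $\sigma=4$.
> 1. Draw a sparse decoy $\beta'$.
> 2. Use Theorem 3 to draw an independent $W$ such that $V=X\beta'+\eta W$ has $\mathbb E\prod_{i\in I}V_i=0$ for $1\le|I|\le k$.
> 3. Modify the law of $V$ slightly to obtain $V^*\in[-1,1]^n$ with the same property.
> 4. Given $V^*$, draw independent $Y_i\in\{-2,2\}$ with means $(X\beta+V^*)_i$.
>
> **Output:** $e=Y-X\beta$.

**Remark 2 (Comparison with Earlier Techniques).** Alon et al. (2003), Alon et al. (2007) and O'Donnell and Zhao (2018) correct a law to $k$-wise independence when its low-order correlations are small in $\ell_1$ or $\ell_2$ norm. For $s=1$, an $\ell_2$ criterion would give our lower bound with $\sqrt p$ in place of $D$. Theorem 3 permits tensors with Frobenius norm of order $\sqrt n$, which closes this gap.

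The exponent $k-1$ already appears in Alon et al. (2007), who show that a random set of substantially fewer than $n^{k-1}$ sign vectors is far from $k$-wise independent. Our upper bound is in that spirit. Related scales arise from volume estimates for nonnegative polynomials (Blekherman, 2006) and separable quantum states (Aubrun et al., 2014). Matching moments by a polynomial of a Gaussian is classical in one dimension (Fleishman, 1978). Our dimension-free analysis bounds tensor networks by composing operators, as Mingo and Speicher (2012) do for graphs of matrices.

## 5 Conclusions

We have determined the minimax risk of sparse regression with a random design and $k$-wise independent noise, up to logarithmic factors. The classical factor $\ln(ep/s)$ becomes $(D/s)^{2/m}$. Sparsity first helps at $k=4$, and for bounded sparsity each further increase of $k$ by two multiplies the critical dimension by $n^2$.

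Three questions remain. Firstly, we have not identified the exact logarithmic factors. Secondly, for exactly Gaussian marginals our bounds match only for bounded sparsity. Thirdly, our constants depend on $k$, so the results do not describe the transition to the classical rate as $k$ grows.

## Supplement: Proofs

Throughout, $n$ is sufficiently large and $\eta=L^{-k}$. A quantity is *negligible* if it is $O(n^{-a})$ for every fixed $a$, uniformly in the other parameters. A random vector $V$ is *balanced* if $\mathbb E\prod_{i\in I}V_i=0$ for every set $I$ with $1\le|I|\le k$.

### S1 Standard Facts

**(F1) Restricted isometry** (Foucart and Rauhut, 2013, Theorem 9.2). Under Assumptions 1 and 2, with probability at least $1-2e^{-cn}$, we have $\|X_S^\top X_S/n-I\|\le1/4$ for all $|S|\le3s$.

**(F2) Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let $M_j$ be independent centered $d_1\times d_2$ matrices with $\|M_j\|\le R$. Suppose $\sum_j\mathbb EM_jM_j^\top$ and $\sum_j\mathbb EM_j^\top M_j$ have norm at most $v$. Then
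$$\mathbb P\Big(\Big\|\sum_jM_j\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{v+Ru/3}\Big).$$

**(F3) Diagram formula** (Janson, 1997, Chapter 3; Peccati and Taqqu, 2011, Chapter 7). Write $:\!Z_{j_1}\cdots Z_{j_q}\!:$ for the Wick product of centered jointly Gaussian variables. The joint cumulant of $r$ Wick products is a sum over pairings of all their factors. A pairing is included if no pair lies within one product and the graph it induces on the $r$ products is connected. It contributes the product of the covariances of its pairs.

**(F4) Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $P$ of degree at most $d$ in Gaussian variables satisfies $\|P\|_{L_q}\le q^{d/2}\|P\|_{L_2}$ for $q\ge2$.

The vector in Theorem 3 has $\mathbb EW_i^2\le2$. Taking $q=L^2$ in (F4) gives $\|\eta W_i\|_{L_q}\le\sqrt2/L$. By Markov's inequality and a union bound,
$$\mathbb P(\|\eta W\|_\infty>1/2)\ \text{ is negligible.}\tag{1}$$

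We also use a truncation of the design. If $p\le n^{m-1}$, then $\max_{ij}|X_{ij}|\le L$ except with negligible probability. The variables $X_{ij}\mathbf 1\{|X_{ij}|\le L\}/L$ are independent, lie in $[-1,1]$, and are centered by symmetry. Lemmas 2 and 3 below therefore apply to $X/L$, at a negligible cost in probability.

### S2 Proof of Theorem 3

We call the index positions of a tensor its *legs*. Contracting two legs means identifying their indices and summing. Legs that are not contracted are *free*.

**Lemma 1.** *Contract tensors $T^{(1)},\dots,T^{(q)}$, each of order at least two, along the edges of a connected multigraph without loops. If every tensor keeps at least one free leg, the result has flattening norm at most $\prod_a\|T^{(a)}\|_\flat$.*

*Proof.* First let $q=2$. Let $F_1,F_2$ be the sets of free legs and $E$ the set of contracted pairs. All three are nonempty. Split $F_1\cup F_2$ into nonempty sets $A$ and $B$.

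After exchanging $A$ and $B$ if necessary, both $A\cap F_1$ and $B\cap F_2$ are nonempty. Indeed, if $A\cap F_1$ is empty, then $F_1\subseteq B$ and $A\subseteq F_2$, so the exchange works. The case where $B\cap F_2$ is empty is symmetric.

The flattening from $A$ to $B$ is a composition of two maps. The first applies $T^{(1)}$ as a map from the legs $A\cap F_1$ to the legs $(B\cap F_1)\cup E$. The second applies $T^{(2)}$ as a map from $E\cup(A\cap F_2)$ to $B\cap F_2$. Each acts as the identity on the other legs. Both use flattenings with two nonempty sides, so the composition has norm at most $\|T^{(1)}\|_\flat\|T^{(2)}\|_\flat$.

For general $q$, order the tensors so that each one after the first is adjacent to an earlier one. Attach them one at a time, treating legs that lead to later tensors as free. The case $q=2$ applies at every step. ∎

Let $T=(T_2,\dots,T_k)$ be a tuple of symmetric tensors, with norm $\|T\|=\max_r\|T_r\|_\flat$. For $Z\sim N(0,I_n)$, define the centered vector
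$$W_i(T)=Z_i+\sum_{q=2}^k\frac1{q!}\sum_{j_2,\dots,j_q}T_q(i,j_2,\dots,j_q)\,:\!Z_{j_2}\cdots Z_{j_q}\!:\,.$$

Fix $2\le r\le k$, and expand $\kappa(W_{i_1},\dots,W_{i_r})$ by multilinearity and (F3). Each of the $r$ arguments either is *bare*, contributing $Z_{i_a}$, or carries one tensor. We group the terms by the number of tensors.

- **No tensor.** A connected pairing exists only for $r=2$, and it contributes $I_n$.
- **One tensor.** Every bare argument must be paired with a Gaussian factor of that tensor, and these factors cannot be paired with each other. The tensor is therefore $T_r$. There are $r$ positions for it and $(r-1)!$ pairings, so the total contribution is $T_r$.
- **At least two tensors.** By connectedness, each bare argument is paired with a leg of a tensor, which becomes a free leg. The other pairs contract legs of different tensors. The resulting network is connected and has no loops, and every tensor keeps its first leg free. Lemma 1 applies.

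Consequently,
$$\kappa_r(W(T))=\mathbf 1\{r=2\}I_n+T_r+N_r(T).$$
Here $N_r(T)$ is symmetric because the other terms are. It is a sum of boundedly many networks, each multilinear in between $2$ and $k$ tensors. Changing one tensor at a time and using Lemma 1, we obtain a constant $C\ge1$, independent of $n$, such that
$$\|N(T)-N(T')\|\le C\epsilon\|T-T'\|\qquad\text{whenever }\|T\|,\|T'\|\le\epsilon\le1 .$$

Take $\epsilon=1/(2C)$ and $c_k=\epsilon/2$. Since $N(0)=0$, the map $T\mapsto K-N(T)$ is a contraction of the closed ball of radius $\epsilon$ into itself. At its fixed point, $W(T)$ has the required cumulants. ∎

The fixed point depends continuously on $K$, so the constructions below are measurable.

### S3 Proof of Theorem 1(i)

For $G\in\mathbb R^{n\times p}$ and $u\in\mathbb R^n$, define
$$g_j(u)=\frac{\langle G_j,u\rangle}{\sqrt n},\qquad Q_j(u)=n^{-m/2}\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_{a=1}^mG_{i_aj}u_{i_a}.$$
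Under every noise law in $\mathcal E_k(\sigma)$, we have $\mathbb EQ_j(e)=0$.

**Lemma 2.** *Let $G$ have independent centered entries in $[-1,1]$, let $p\le n^{m-1}$, and let $s\le D$. Except with negligible probability, all $u\in\mathbb R^n$ satisfy*
$$\max_{|S|\le2s}\sum_{j\in S}g_j(u)^m\le2\sum_{j=1}^pQ_j(u)+36L^{m+1}D\|u\|_\infty^m .$$

*Proof.* By homogeneity, it suffices to prove the inequality for $u\in[-1,1]^n$ with $\|u\|_\infty^m$ replaced by one.

Put $z_i=G_{ij}u_i/\sqrt n$, so that $\sum_i|z_i|^r\le1$ for $r\ge2$. Inclusion–exclusion over partitions of $\{1,\dots,m\}$ writes $Q_j$ as a fixed linear combination of products of the power sums $\sum_iz_i^r$. The partition into singletons gives $g_j^m$. Every other term is at most $C|g_j|^a$ in absolute value, for some $a\le m-2$. Young's inequality yields
$$\tfrac12g_j^m-C\le Q_j\le2g_j^m+C.\tag{2}$$

Set $\tau=3L^m$ and fix $u$. By (2), $Q_j>\tau$ implies $|g_j|>L$, which has probability at most $2e^{-L^2/2}$ by Hoeffding's inequality. Also $|Q_j|\le n^{m/2}$, and $Q_j$ has mean zero over $G$. Hence $\mathbb E\min(Q_j,\tau)\ge-1/p$.

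The variables $\min(Q_j,\tau)$ are independent and lie in $[-\tau,\tau]$. A second use of Hoeffding's inequality gives
$$\mathbb P\Big\{\sum_j\min(Q_j,\tau)<-1-\tau L\sqrt{np}\Big\}\le e^{-nL^2/2}.$$

Take a union bound over a grid in $[-1,1]^n$ with spacing $n^{-2m}$, which has $e^{O(nL)}$ points. The sum is Lipschitz in $u$ for the supremum norm, with constant $pmn^{m/2}$. Rounding to the grid therefore changes it by at most one. The sum is also always at least $-\tau p$. So, except with negligible probability,
$$\sum_j\min(Q_j(u),\tau)\ge-2\tau LD\qquad\text{for all }u\in[-1,1]^n .$$

Finally, (2) gives $g_j^m\le2(Q_j-\tau)_++4\tau$. Since $(Q_j-\tau)_+=Q_j-\min(Q_j,\tau)$,
$$\sum_{j\in S}g_j^m\le2\sum_{j=1}^p(Q_j-\tau)_++8s\tau\le2\sum_{j=1}^pQ_j+12\tau LD.\qquad∎$$

Work on the event in (F1), and let $\Gamma=\max_{|S|\le2s}\|X_S^\top e\|/n$. We first recall the standard analysis of Algorithm 1.

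Let $w=\beta^t+X^\top(Y-X\beta^t)/n$, and let $S$ be the union of the supports of $\beta$ and $\beta^{t+1}$. Since $\beta^{t+1}$ is a best $s$-sparse approximation to $w_S$,
$$\|\beta^{t+1}-\beta\|\le2\|w_S-\beta\|\le\tfrac12\|\beta^t-\beta\|+2\Gamma .$$
The second inequality uses $w-\beta=(I-X^\top X/n)(\beta^t-\beta)+X^\top e/n$ and (F1). Thus $\|\hat\beta-\beta\|\le2^{-t_*}\|\beta\|+4\Gamma$.

By (F1), $\|\beta\|\le2(\|Y\|+\|e\|)/\sqrt n$. The choice of $t_*$ and the bound $\mathbb E\|e\|^2\le n\sigma^2$ give
$$\mathbb E\|\hat\beta-\beta\|^2\le C\sigma^2/n+C\,\mathbb E\Gamma^2 .$$
Since $\psi_s\ge1/n$, it remains to bound $\mathbb E\Gamma^2$.

Fact (F1) gives $\mathbb E\Gamma^2\le\frac54\mathbb E\|e\|^2/n\le\frac54\sigma^2$. This suffices when $\psi_s=1$, which includes all $p\ge n^{m-1}$.

Otherwise, apply Lemma 2 with $G=X/L$ and $u=e$, and take expectations over $e$. The terms $Q_j(e)$ have mean zero. A union bound, which needs no independence, gives $\mathbb E\|e\|_\infty^m\le C\sigma^mL^{m/2}$. By Hölder's and Jensen's inequalities,
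$$\mathbb E\Gamma^2\le\frac{L^2}n(2s)^{1-2/m}\big(C\sigma^mL^{3m/2+1}D\big)^{2/m}\le C\sigma^2L^6\,\frac sn\Big(\frac Ds\Big)^{2/m}.\qquad∎$$

### S4 Proof of Theorem 1(ii)

For $G\in\mathbb R^{n\times p}$, let $A_r(G)$ be the symmetric tensor whose entry at $(i_1,\dots,i_r)$ is $\sum_j\prod_aG_{i_aj}$ if the indices are distinct, and zero otherwise.

**Lemma 3.** *Let $G$ have independent centered entries in $[-1,1]$. With probability at least $1-n^{-3}$, for all $2\le r\le k$,*
$$\|A_r(G)\|_\flat\le CLn^{r/2}p/D,\qquad\|A_r(G)\|_F\le CLn^{r/2}\sqrt p .$$

*Proof.* Reshape $A_r(G)$ as an $n^a\times n^{r-a}$ matrix, with $0\le a\le r$, and let $M_j$ be the contribution of column $j$. These matrices are independent and centered, and $\|M_j\|\le\|M_j\|_F\le n^{r/2}$.

An entry of $\mathbb EM_jM_j^\top$ vanishes unless its row and column tuples list the same set of indices. Otherwise some centered variable occurs exactly once in every term. Each row thus has at most $a!$ nonzero entries, each at most $n^{r-a}$. The same argument applies to $\mathbb EM_j^\top M_j$.

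We may therefore use (F2) with $v=r!\,p\,n^{\max(a,r-a)}$. With probability at least $1-n^{-3}$, for all $r$ and $a$,
$$\Big\|\sum_jM_j\Big\|\le CL\Big(\sqrt{p\,n^{\max(a,r-a)}}+n^{r/2}\Big).$$
For $1\le a\le r-1$, this gives the first claim, because $\max(1,\sqrt{p/n})=p/D$. The case $a=0$ gives the second. ∎

The next lemma uses the correction step of Alon et al. (2003).

**Lemma 4.** *Let $V$ be balanced, with $\max_i\mathbb EV_i^{2k}\le n^C$ and with $\mathbb P(\|V\|_\infty>1)$ negligible. Then some balanced $V^*\in[-1,1]^n$ is at negligible total variation distance from $V$.*

*Proof.* Let $\tilde V=V\mathbf 1\{\|V\|_\infty\le1\}$, and put $\mu_I=\mathbb E\prod_{i\in I}\tilde V_i$ for $1\le|I|\le k$. Since $V$ is balanced,
$$\mu_I=-\mathbb E\Big[\mathbf 1\{\|V\|_\infty>1\}\prod_{i\in I}V_i\Big].$$
By Hölder's inequality, $w=\sum_I|\mu_I|$ is negligible.

For $\mu_I\ne0$, let $\lambda_I$ be the uniform law on sign vectors $v$ with $\prod_{i\in I}v_i=-\operatorname{sign}\mu_I$. Under $\lambda_I$, the product over any other nonempty set has mean zero. Hence the law $\{\mathrm{law}(\tilde V)+\sum_I|\mu_I|\lambda_I\}/(1+w)$ has the required properties. ∎

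By scaling, take $\sigma=4$. We may assume $p\le n^{m-1}$, because restricting to the first $n^{m-1}$ columns of a larger design leaves $\psi_s=1$. Fix a design with $\max_{ij}|X_{ij}|\le L$ for which Lemma 3 holds with $G=X/L$.

**Step 1: The prior.** Put $\rho=s/(4p)$ and $b=\eta L^{-2}\sqrt{\psi_s/s}$. Let $\xi_1,\dots,\xi_p$ be IID, equal to each of $\pm1$ with probability $\rho/2$ and to zero otherwise. Let $\beta=b\xi$, and let $\beta'$ be an independent copy.

Each $(X\beta)_i$ is a sum of independent centered terms bounded by $bL\le L^{-3}$, with total variance at most $sb^2L^2\le L^{-6}$. By Bernstein's inequality,
$$\mathbb P(\|X\beta\|_\infty>1/2)\ \text{ is negligible.}\tag{3}$$

**Step 2: The compensating term.** For $2\le r\le k$, define
$$K_r=-\kappa_r(\xi_1)(b/\eta)^rA_r(X).$$
For odd $r$, we have $K_r=0$. For even $r$, we have $r\le m$ and $|\kappa_r(\xi_1)|\le C\rho$. Since $b\sqrt n/\eta\le L^{-2}(D/s)^{1/m}$, Lemma 3 gives
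$$\|K_r\|_\flat\le C\,\frac sp\Big(\frac{b\sqrt n}\eta\Big)^rL^{r+1}\frac pD\le CL^{1-r}\Big(\frac sD\Big)^{1-r/m}\le c_k .$$

Take $W$ from Theorem 3, independent of $(\beta,\beta')$, and set $V=X\beta'+\eta W$. At distinct indices, $\kappa_r(X\beta')$ equals $\kappa_r(\xi_1)b^rA_r(X)$, and $\kappa_r(\eta W)$ is its negative. All cumulants of $V$ at distinct indices therefore vanish up to order $k$. By the moment–cumulant formula, $V$ is balanced.

By (1), (3) and (F4), Lemma 4 applies. Let $V^*$ be the resulting vector.

**Step 3: The noise is admissible.** For $u\in\mathbb R^n$, let $\mathcal C(u)$ be the law of independent $Y_i\in\{-2,2\}$ whose means are the $u_i$ clipped to $[-2,2]$. Define
$$\mathcal B=\{\beta\in\{0,\pm b\}^p:\ \|\beta\|_0\le s,\ \|X\beta\|_\infty\le1\}.$$

For fixed $\beta\in\mathcal B$, draw $Y\sim\mathcal C(X\beta+V^*)$ and put $e=Y-X\beta$. No clipping occurs, so $\mathbb E(\prod_{i\in I}e_i\mid V^*)=\prod_{i\in I}V_i^*$. Hence $e$ is balanced.

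Each $e_i$ takes two values, so every function of $e_i$ is affine in $e_i$. It follows that every $k$ coordinates are independent. Finally, $|e_i|\le3$ and $\exp(9/16)<2$, so the law of $e$ belongs to $\mathcal E_k(4)$.

**Step 4: The signal and the decoy are exchangeable.** Projecting an estimator onto the ball of radius $b\sqrt s$ does not increase its loss on $\mathcal B$. We may therefore assume that this loss is at most $4sb^2$.

Replacing $V^*$ by $V$ then changes the risk by $o(sb^2)$. After this replacement, $Y\sim\mathcal C(X\beta+X\beta'+\eta W)$, which is symmetric in $\beta$ and $\beta'$. Consequently,
$$\begin{aligned}
R_k(X,s)+o(sb^2)&\ge\inf_{\hat\beta}\tfrac12\,\mathbb E\big[\mathbf 1\{\beta,\beta'\in\mathcal B\}\big(\|\hat\beta-\beta\|^2+\|\hat\beta-\beta'\|^2\big)\big]\\
&\ge\tfrac14\,\mathbb E\big[\mathbf 1\{\beta,\beta'\in\mathcal B\}\|\beta-\beta'\|^2\big]\\
&=\tfrac12\,\mathbb P(\beta\in\mathcal B)\,\mathbb E\big[\mathbf 1\{\beta\in\mathcal B\}\|\beta\|^2\big].
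\end{aligned}$$
The last line uses $\mathcal B=-\mathcal B$.

Let $N=\|\beta\|_0$, which has mean $s/4$. Markov's inequality gives $\mathbb P(N\le s)\ge3/4$ and
$$\mathbb E[N\mathbf 1\{N\le s\}]=\tfrac s4\,\mathbb P\{\mathrm{Bin}(p-1,\rho)\le s-1\}\ge\tfrac{3s}{16}.$$
Together with (3), this yields
$$R_k(X,s)\ge\Big(\frac9{128}-o(1)\Big)sb^2\ge\frac{L^{-2k-4}\psi_s}{16}.$$
The events excluded in Sections S3 and S4 have total probability less than $1/n$. ∎

### S5 Proof of Theorem 2

Take $\sigma=1$ and, as before, $p\le n^{m-1}$. Put $b=\eta L^{-4}\sqrt{\psi_1}$. We construct a noise law that contains, up to a vanishing error, one quarter of the decoy law
$$P=\frac1p\sum_{j=1}^pN\big(bX_j,(1-b^2)I_n\big).$$
Each noise variable will be selected from two Gaussian candidates. A similar device appears in tournament sampling (Dathathri et al., 2024).

**Step 1: Selection biases.** Let $\phi$ be the standard Gaussian density. The density of $N(bx,1-b^2)$ at $z$ is $\phi(z)\{1+v(x,z)\}$, where
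$$1+v(x,z)=\frac1{\sqrt{1-b^2}}\exp\Big\{\frac{2bxz-b^2x^2-b^2z^2}{2(1-b^2)}\Big\}.$$
The function $v$ is symmetric, so it integrates to zero against $\phi$ in either argument. If $|x|,|z|\le L$, then $|v(x,z)|\le2bL^2$. Gaussian tail bounds also show that
$$\int_{|z|>L}|v(x,z)|\phi(z)\,dz\ \text{ is negligible, uniformly in }|x|\le L.\tag{4}$$

Let $\omega=(z_i,z_i')_{i\le n}$ consist of IID standard Gaussians. When all its entries are at most $L$ in absolute value, define $\theta_{ij}$ by subtracting from
$$\{v(X_{ij},z_i)-v(X_{ij},z_i')\}\mathbf 1\{|X_{ij}|\le L\}$$
its mean over $X_{ij}$. That mean is negligible by (4) and the symmetry of $v$. Given $\omega$, the $\theta_{ij}$ are independent, centered and bounded by $\Lambda=8bL^2$.

Call $\omega$ *good* for $X$ if its entries are bounded by $L$ and the conclusions of Lemma 3 hold for $\theta/\Lambda$. The joint probability of failure is at most $2n^{-3}$. By Markov's inequality, with probability at least $1-1/n$ over $X$, we have $\max_{ij}|X_{ij}|\le L$ and $\mathbb P_\omega(\text{good})\ge1-1/n$. Fix such a design.

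**Step 2: The compensating term.** Fix a good $\omega$. Put $M_r=A_r(\theta)/p$ for even $r$ and $M_r=0$ for odd $r$. For $2\le r\le k$, define
$$K_r(i_1,\dots,i_r)=-\eta^{-r}\sum_\pi(|\pi|-1)!\prod_{B\in\pi}M_{|B|}\big((i_a)_{a\in B}\big),$$
where $\pi$ ranges over partitions of $\{1,\dots,r\}$. The tensors $\eta^rK_r$ are the cumulants that correspond to the moments $-M_r$. They are symmetric and vanish for odd $r$.

For even $r$, bound the one-block term by the first estimate of Lemma 3. Bound every other term by its Frobenius norm, using the second estimate. Each block contributes a factor $p^{-1/2}$, so two or more blocks contribute at most $1/p\le1/D$. Since $\Lambda\sqrt n/\eta\le8L^{-2}D^{1/m}$ and $r\le m$,
$$\|K_r\|_\flat\le\frac{CL^r}D\Big(\frac{\Lambda\sqrt n}\eta\Big)^r\le CL^{-r}\le c_k .$$
Theorem 3 and the moment–cumulant formula give a vector $W$ with $\mathbb E\prod_{i\in I}(\eta W_i)=-M_{|I|}(I)$ for $1\le|I|\le k$.

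Let $J$ be uniform on $\{1,\dots,p\}$, and write $\theta_J$ for column $J$ of $\theta$. Let $V$ equal $\theta_J$, $-\theta_J$ or $\eta W$ with probabilities $1/4$, $1/4$ and $1/2$. Then $V$ is balanced given $\omega$. By (1) and (F4), Lemma 4 supplies a balanced $V^*\in[-1,1]^n$. For $\omega$ that is not good, set $V=V^*=0$.

**Step 3: The noise.** Given $(\omega,V^*)$, draw independent signs $\epsilon_i$ with means $V_i^*$. Set $e_i=z_i$ if $\epsilon_i=1$, and $e_i=z_i'$ otherwise. Given $\omega$, any $k$ signs are independent and unbiased. Any $k$ coordinates of $e$ are therefore exactly IID standard Gaussian.

**Step 4: The noise contains the decoy.** Modify the construction in two ways. First, replace $V^*$ by $V$ clipped to $[-1,1]^n$. Second, draw the branch and $J$ independently of $\omega$, and on the branch $\theta_J$ use, for every $\omega$, the sign means $v(X_{iJ},z_i)-v(X_{iJ},z_i')$ clipped to $[-1,1]$. For good $\omega$, these means differ negligibly from $\theta_{iJ}$. The two modifications thus change the law of $e$ by $o(1)$ in total variation.

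On the modified branch, the $e_i$ are independent given $J$. Without clipping, the formula for the density of $e_i$ would be
$$\phi(z)\int\{1+v(X_{iJ},z)-v(X_{iJ},z')\}\phi(z')\,dz'=\phi(z)\{1+v(X_{iJ},z)\}.$$
Clipping occurs only if $\max(|z|,|z'|)>L$. By (4), it changes this density by a negligible amount in $L_1$. Hence the law of $e$ is within $o(1)$ in total variation of $\frac14P+\frac34P'$, for some law $P'$.

**Step 5: The risk.** Let $J_0$ be uniform on $\{1,\dots,p\}$, and let $\beta$ equal $b$ at coordinate $J_0$ and zero elsewhere. Define $\beta'$ in the same way from $J$. Under the component $P$,
$$Y=bX_{J_0}+bX_J+\sqrt{1-b^2}\,Z,\qquad Z\sim N(0,I_n),$$
which is symmetric in $\beta$ and $\beta'$. After projecting the estimator onto the ball of radius $b$, the argument of Step 4 in Section S4 shows that its risk is at least
$$\tfrac1{16}\,\mathbb E\|\beta-\beta'\|^2-o(b^2)=\tfrac18(1-1/p)\,b^2-o(b^2)\ge b^2/17 .$$
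Since $b^2=L^{-2k-8}\psi_1$, the theorem follows. ∎

## References

- Alon, N., Andoni, A., Kaufman, T., Matulef, K., Rubinfeld, R. and Xie, N. (2007). Testing $k$-wise and almost $k$-wise independence. *STOC*.
- Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7.
- Alon, N., Goldreich, O. and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 88.
- Aubrun, G., Szarek, S. and Ye, D. (2014). Entanglement thresholds for random induced states. *Communications on Pure and Applied Mathematics*, 67.
- Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 43.
- Blekherman, G. (2006). There are significantly more nonnegative polynomials than sums of squares. *Israel Journal of Mathematics*, 153.
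- Blumensath, T. and Davies, M. (2009). Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, 27.
- Candès, E., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59.
- Dathathri, S. et al. (2024). Scalable watermarking for identifying large language model outputs. *Nature*, 634.
- Fleishman, A. (1978). A method for simulating non-normal distributions. *Psychometrika*, 43.
- Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- MacWilliams, F. J. and Sloane, N. J. A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.
- Mingo, J. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis*, 262.
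- O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. *RANDOM*.
- Peccati, G. and Taqqu, M. (2011). *Wiener Chaos: Moments, Cumulants and Diagrams*. Springer.
- Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57.
- Schmidt, J., Siegel, A. and Srinivasan, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.
- Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electronic Journal of Statistics*, 6.
- Wong, K. C., Li, Z. and Tewari, A. (2020). Lasso guarantees for $\beta$-mixing heavy-tailed time series. *Annals of Statistics*, 48.
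- Wu, W. B. and Wu, Y. N. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electronic Journal of Statistics*, 10.
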